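\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{\LARGE \bf Decidability and Sharp Mistake Bounds for Online and Private Learning in the semialgebraic setting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that it is decidable whether a class of classifiers given by polynomial
inequalities, with real inputs and real parameters, is online learnable, and
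therefore whether it is privately PAC learnable. The optimal mistake bound can
be computed exactly, and it has a gap: with $p$ parameters, $d$ input coordinates
and $s$ polynomials of degree at most $D$, it is either infinite or
$O(p^2(p+d)\log(sD))$. This order is attained. For fixed degree, learnability is
decided in polynomial space. More generally, in every o-minimal expansion of the
real field, learnability is expressed by a single first-order sentence, and its
only obstruction is a continuum of thresholds. For networks with sigmoid or
softmax units this gives decidability under Schanuel's conjecture.
\end{abstract}

\section{Introduction}

Learnability can be independent of ZFC. This was found for the problem of
estimating the maximum \cite{BD19}, and later for bandits \cite{HY23} and for
deterministic proper learning from positive examples \cite{BMM26}. It can also be
undecidable in the sense of Turing: no algorithm reads a program describing a
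binary class and tells whether the class is PAC learnable, or whether it is online
learnable \cite{C21}; see also \cite{S22}. The note \cite{G20} looks for
conditions which remove such phenomena, and gives one. When the supports of the
distributions have an a-priori bounded size, the Tarski-Seidenberg Theorem
determines the sample complexity.

Here we restrict the description of the problem and leave its size free. Inputs
and parameters range over subsets of Euclidean spaces, and the classifier is
defined by polynomial inequalities, or by a formula of some other o-minimal
structure. This covers every fixed network architecture built from ReLU, sigmoid
or softmax units, with arbitrary polynomial constraints on inputs and weights.

All such classes are PAC learnable \cite{L92}. In the polynomial case, with $p$
parameters and $s$ polynomials of degree at most $D$, the VC dimension is
$O(p\log(sD))$ \cite{GJ95}. The questions which remain are whether the class can
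be learned online and whether it can be learned with differential privacy. Both
are equivalent to finiteness of the Littlestone dimension. The Tarski-Seidenberg
Theorem decides, for each $n$, whether this dimension is at least $n$, but it does
not say when the search over $n$ may stop.

We determine when it may stop. If the inputs have $d$ coordinates, a finite
Littlestone dimension is at most
\[
C\,p^2(p+d)\log(sD),
\]
and there are classes for which it is finite and of this order
(Theorem \ref{gap}). A semialgebraic class which can be learned online or
privately at all can thus be learned with polynomially many mistakes or samples.
We also show that, in any o-minimal structure, finiteness is equivalent to an
explicit first-order sentence (Theorem \ref{main}). Learnability is then exactly
as decidable as the theory of the structure.

The proofs look at the problem in the space of parameters. An input divides a set
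of parameters into two regions, which meet along a wall. If the wall moves with
the input, the class contains a continuum of thresholds and cannot be learned. If
no wall moves, the generic parameters fall into finitely many chambers, and a
parameter which behaves non-generically on some input is confined to a set of
smaller dimension. The dimension can drop only $p$ times.

These questions have a counterpart in Logic, where finite Littlestone dimension is
stability of the defining formula \cite{CF19}. The closest earlier work is
\cite{HO10}, which proves that an unstable structure interpretable in a dense
o-minimal one interprets an infinite linear order. The principle that instability
must come from a one-dimensional definable order belongs to that paper, and the
equivalence of (a) and (c) in Theorem \ref{main} is a form of it for a single
formula. We give a direct proof, which yields the first-order criterion and leads
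to the sharp bound. The existence of arbitrarily long sequences satisfying a given
predicate is shown to be decidable in \cite{BM14} for semialgebraic predicates on
the line, and for conjunctions of equations in any dimension. Instability is a
statement of this kind, but involves inequalities in dimension $p+d$. Counting the
realized branches of a tree, as we do below, is the method of \cite{BPS09} and
\cite{B21}.

\section{First-order form of learnability conditions and mistake bounds}

Let $X\subseteq\R^d$ and $W\subseteq\R^p$ be nonempty sets of inputs and
parameters, let $h:X\times W\to\{0,1\}$, and let
$\cH=\{h(\cdot,w):w\in W\}$. A \emph{tree} of depth $n$ assigns an input $x_\sigma$
to each binary word $\sigma$ of length less than $n$. Write $y|t$ for the prefix of
length $t$ of a word $y$. A parameter $w$ \emph{realizes} $y\in\{0,1\}^m$ if
\[
h(x_{y|t},w)=y_{t+1}\qquad\text{for } 0\le t<m .
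\]
The tree is \emph{shattered} if every word of length $n$ is realized. A tree of
infinite depth is shattered if every finite word is realized. The
{\bf Littlestone dimension} $\Ldim(\cH)$ is the supremum of the depths of the finite
shattered trees. Its role is given by the following known results.
\begin{itemize}
\item $\Ldim(\cH)$ is the least worst-case number of mistakes of a deterministic
online learner on sequences labeled by a member of $\cH$ \cite{L88}.
\item $\cH$ is PAC learnable with approximate differential privacy if and only if
$\Ldim(\cH)<\infty$ \cite{ABLMM22}. The sample size can then be taken polynomial in
$\Ldim(\cH)$ \cite{GGKM21}.
\item Let $\cH$ be a Borel class of finite VC dimension with at least three members.
Its optimal universal learning rate is $e^{-n}$ if it shatters no infinite tree,
and $1/n$ otherwise \cite{BHMVY21}.
\end{itemize}

An expansion $\mathcal R$ of the real field is \emph{o-minimal} if each of its
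definable subsets of $\R$ is a finite union of points and intervals. The real field
itself, whose definable sets are the semialgebraic sets, is o-minimal. So is its
expansion $\R_{\exp}$ by the exponential function \cite{W96}. We fix such a
structure, allow real parameters in definitions, and call $\cH$ \emph{definable} if
$X$, $W$ and $h$ are.

\begin{defi}
A \emph{continuum of thresholds} in $\cH$ is a pair of definable maps $\xi:I\to X$ and
$\omega:I\to W$, on a nonempty open interval $I$, such that
\[
h(\xi(a),\omega(b))=1 \text{ for } a<b,\qquad h(\xi(a),\omega(b))=0 \text{ for } a>b .
\]
\end{defi}

\begin{defi}
Let $V\subseteq W$ be definable and $x\in X$. For $i\in\{0,1\}$, let $V_x^i$ be the
interior of $\{w\in V:h(x,w)=i\}$. Interiors and closures are taken in $V$. The
\emph{exceptional set} of $x$ and the \emph{wall set} of $V$ are
\[
E_x(V)=V\setminus(V_x^0\cup V_x^1),\qquad
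\Sigma(V)=\bigcup_{x\in X}\cl(V_x^0)\cap\cl(V_x^1).
\]
Two points of $V$ are \emph{separated} if, for some $x$, one lies in $V_x^0$ and the
other in $V_x^1$.
\end{defi}

Put $\cW_p=\{W\}$ and $\cW_{i-1}=\{E_x(V):V\in\cW_i,\ x\in X\}$ for $i=p,\dots,1$.
Then $\cW_i$ is a definable family, indexed by $X^{p-i}$.

\begin{theorem}\label{main}
For a definable class $\cH$ the following are equivalent.
\begin{itemize}
\item[(a)] $\Ldim(\cH)$ is finite.
\item[(b)] $\cH$ shatters no infinite tree.
\item[(c)] $\cH$ contains no continuum of thresholds.
\item[(d)] For every $V\in\cW_0\cup\dots\cup\cW_p$, the set $\Sigma(V)$ has empty
interior in $V$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). A continuum of thresholds gives an infinite shattered tree
by repeated bisection of a bounded subinterval of $I$, so (b) implies (c). That (c)
implies (d) is Lemma \ref{moving} below.

Assume (d). By fact (F1) of the next section, the members of $\cW_i$ have dimension
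at most $i$. In particular $E_x(V)$ is empty for $V\in\cW_0$. The sets
$V\setminus\Sigma(V)$ in (d) form finitely many definable families, so each has at
most $M$ connected components, for some $M\ge1$. By Lemma \ref{chambers}, no such $V$
contains more than $M$ pairwise separated points. Lemma \ref{count}, with $K=1$, then
shows that a shattered tree of depth $n$ satisfies
\begin{equation}\label{growth}
2^n\le M(1+nM)^p .
\end{equation}
This bounds $n$.
\end{proof}

\begin{corollary}\label{decide}
Let $\mathcal R$ have a computable language, and let classes be given by formulas
without parameters. Finiteness of $\Ldim(\cH)$ is decidable if and only if the theory
of $\mathcal R$ is decidable, and in that case $\Ldim(\cH)$ is computable. This holds for
semialgebraic classes and, under Schanuel's conjecture, for classes definable in
$\R_{\exp}$.
\end{corollary}

\begin{proof}
Condition (d) is a sentence which can be written down from the formulas for $X$, $W$
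and $h$. If it is true, we test the sentences $\Ldim(\cH)\ge n$, for $n=1,2,\dots$,
until one fails. Conversely, given a sentence $\varphi$, let $X=W=\R$, and let $h(x,w)=1$
when $\varphi$ holds and $x<w$. The dimension of this class is finite exactly when $\varphi$
is false. The theory of the real field is decidable by the Tarski-Seidenberg Theorem,
and that of $\R_{\exp}$ is decidable under Schanuel's conjecture \cite{MW96}.
\end{proof}

The proof of Theorem \ref{main} is uniform. In a definable family of classes, the
learnable ones form a definable set, and their dimensions are bounded by
\eqref{growth}. In the semialgebraic case the best such bound is as follows. We say
that $\cH$ has \emph{format} $(p,d,s,D)$, where $D\ge2$, if $X\times W$ and $\{h=1\}$ are
Boolean combinations of sign conditions on $s$ real polynomials $P_j(x,w)$ of degree
at most $D$.

\begin{theorem}\label{gap}
\begin{itemize}
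\item[(i)] There is an absolute constant $C$ such that every class of format
$(p,d,s,D)$ satisfies
\[
\Ldim(\cH)=\infty\qquad\text{or}\qquad\Ldim(\cH)\le C\,p^2(p+d)\log(sD).
\]
\item[(ii)] If $d\ge p\ge12$ and $D\ge2p+4$, some class of format $(p,d,3,D)$ satisfies
\[
\tfrac1{72}\,p^2d\log_2D\le\Ldim(\cH)<\infty .
\]
\end{itemize}
\end{theorem}

The proof is in Section \ref{sharp}. The bound does not depend on the coefficients of
the polynomials.

\begin{example}
Let $X=\R^2$ and $W=\R^3$, and let $h(x,(a,b,c))=1$ when $x_2=ax_1+b$ and $x_1>c$. The
hypotheses are half-lines. The wall sets of $W$ and of the sets $E_x(W)$ are empty.
Two inputs with different first coordinates fix $a$ and $b$, however, and on the
resulting member of $\cW_1$ the wall $c=x_1$ moves with the input. The class is not
online learnable.

If $W$ is replaced by the plane $c=a$, two positive examples determine the hypothesis,
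and the Littlestone dimension is at most $2$. So an inequality which couples inputs
and parameters need not prevent learning, and an obstruction may be visible only in
high codimension.
\end{example}

\section{Walls and thresholds by o-minimality}

We use these standard properties of o-minimal expansions of the real field
\cite{D98}. Definable families admit definable choice functions, and the number of
connected components is bounded in every definable family. A definable function of
one variable is continuous outside a finite set. The frontier $\overline A\setminus A$ of
a nonempty definable set has smaller dimension than $A$. Every definable set is a
finite union of cells, each definably homeomorphic to an open box in some $\R^e$,
$e\ge0$. In the semialgebraic case the cells can be taken to be analytic submanifolds
\cite{BCR}.

For a nonempty definable set $V$, two facts follow.
\begin{itemize}
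\item[(F1)] The boundary in $V$ of a definable subset $A$ has dimension less than
$\dim V$, and is nowhere dense in $V$. This applies to $E_x(V)$. It also shows that a
definable subset with empty interior is nowhere dense.
\item[(F2)] Every nonempty open subset of $V$ contains a \emph{patch} of $V$, that is, an
open subset of $V$ definably homeomorphic to an open box. In the semialgebraic case we
also require a patch to be an analytic submanifold.
\end{itemize}
Indeed, the boundary of $A$ lies in the union of the frontiers of $A$ and
$V\setminus A$, which gives the bound on its dimension. The same bound, applied to the
intersections of $V$ with open boxes, shows that it has empty interior. For (F2),
decompose $V$ into cells and take a point of the open set which is on none of their
boundaries. A small neighborhood of this point in its cell is open in $V$.

\begin{lemma}\label{moving}
If $\Sigma(V)$ has nonempty interior in $V$ for some definable $V\subseteq W$, then $\cH$
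contains a continuum of thresholds.
\end{lemma}

\begin{proof}
For $U$ definable and open in $V$ we have $\Sigma(U)=\Sigma(V)\cap U$. By (F2) we may
therefore assume, after a definable homeomorphism, that $V$ is an open box in $\R^e$
and that $\Sigma(V)=V$. Here $e\ge1$, since the wall set of a single point is empty.

Let $v$ range over the $2e$ signed coordinate vectors. Let $S_v$ be the set of $w\in V$
for which there are $x\in X$ and $\eta>0$ with
\begin{equation}\label{switch}
w\pm tv\in V,\qquad h(x,w-tv)=0,\qquad h(x,w+tv)=1\qquad\text{for }0<t<\eta .
\end{equation}
We claim that the union of the sets $S_v$ is dense. Suppose that an open box
$B\subseteq V$ misses it. As $B$ meets $\Sigma(V)$, there are an input $x$ and open boxes
$B_0,B_e\subseteq B$ on which $h(x,\cdot)$ equals $0$ and $1$ respectively.

On an axis-parallel segment across $B$, the function $h(x,\cdot)$ is constant on finitely
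many open intervals which cover all but finitely many points. Adjacent intervals
carry the same value, since \eqref{switch} never holds in $B$. So $h(x,\cdot)$ is constant
on the segment outside a finite set.

Let $B_l$ be the box whose first $l$ sides are those of $B_e$ and whose other sides are
those of $B_0$. The boxes $B_{l-1}$ and $B_l$ are crossed by the same segments in direction
$l$. By Fubini's theorem, $h(x,\cdot)$ has the same mean on both. Its means on $B_0$ and
$B_e$ are then equal, a contradiction.

By the claim and (F1), some $S_v$ has nonempty interior, so it contains a segment
$\omega(a)=w_0+av$, $a\in I$. Choose definably witnesses $\xi(a)$ and $\eta(a)$ of
\eqref{switch} for $w=\omega(a)$. Shrink $I$ around a point of continuity of $\eta$ until
$\eta(a)$ exceeds the length of $I$ for all $a\in I$. Then $(\xi,\omega)$ is a continuum of
thresholds.
\end{proof}

\begin{lemma}\label{chambers}
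Two points of a connected subset of $V\setminus\Sigma(V)$ are never separated. If
$\Sigma(V)$ has empty interior in $V$, the size of a set of pairwise separated points of $V$
is at most the number of connected components of $V\setminus\Sigma(V)$.
\end{lemma}

\begin{proof}
By (F1), the closed sets $\cl(V_x^0)$ and $\cl(V_x^1)$ cover $V$. They are disjoint outside
$\Sigma(V)$, so a connected subset of $V\setminus\Sigma(V)$ meets only one of them. This
proves the first statement.

Being separated is an open condition. If $V\setminus\Sigma(V)$ is dense, finitely many
pairwise separated points can therefore be moved into it and remain pairwise
separated. They then lie in different components.
\end{proof}

\begin{lemma}\label{count}
Let $\cV_0,\dots,\cV_r$ be families of definable subsets of $W$ with $W\in\cV_r$. Put
$\cV_{-1}=\emptyset$, and let $K,M\ge1$. Suppose that, for every $i\ge0$ and $V\in\cV_i$,
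\begin{itemize}
\item[(1)] each set $E_x(V)$ is covered by at most $K$ members of $\cV_{i-1}$;
\item[(2)] $V$ contains no more than $M$ pairwise separated points.
\end{itemize}
Then at most $M(1+nKM)^r$ words of length $n$ are realized in any tree of depth $n$.
\end{lemma}

\begin{proof}
Let $N_i$ be the largest number of words of length $m$ realized by the points of one
member of $\cV_i$, in a tree of depth $m\le n$. Put $N_{-1}=0$.

Fix such a tree and $V\in\cV_i$. For $w\in V$, let $y$ be the word of length $m$ which it
realizes. Let $t$ be the least index with $w\in E_{x_{y|t}}(V)$, or $t=m$ if there is
none. Two points with the same $t$ and different prefixes $y|t$ are separated by the
input at the node where their words part, because neither point is exceptional for
that input. By (2), at most $M$ prefixes occur for each $t$.

If $t=m$, the prefix is the whole word. If $t<m$, then by (1) the point $w$ lies in one of
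$K$ members of $\cV_{i-1}$ determined by the prefix. The rest of $y$ is the word realized
by $w$ in the subtree rooted at $y|t$. Hence $N_i\le M+nKMN_{i-1}$, and induction gives
$N_i\le M(1+nKM)^i$.
\end{proof}

\section{The sharp bound by real algebraic geometry}\label{sharp}

The sets of $\cW_i$ are defined with a number of quantifier alternations which grows
with $p$, so direct elimination does not give a polynomial bound. We replace them by
algebraic varieties, and count separated points by means of a small set of test
inputs. Three known results are needed.
\begin{itemize}
\item[(A1)] Let $Z\subseteq\C^p$ be irreducible of dimension $i$, and let $P$ be a polynomial
of degree at most $D$ which does not vanish identically on $Z$. The components of
$Z\cap\{P=0\}$ have dimension $i-1$, and their degrees add up to at most $D\deg Z$. In
particular, for the common zero set of $k$ polynomials of degree at most $D$, the degrees
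of the components add up to at most $D^k$. Also, $Z$ is the common zero set of finitely
many polynomials of degree at most $\deg Z$ \cite{H83}.
\item[(A2)] The Zariski closure in $\C^p$ of a semialgebraic patch of dimension $e$ is
irreducible of dimension $e$. A polynomial either vanishes on the patch or is nonzero on
a dense open subset of it \cite{BCR}.
\item[(A3)] The sign conditions on $k$ real polynomials of degree at most $D\ge2$ in $m$
variables have, in total, $(kD)^{O(m)}$ connected components \cite{BPR}.
\end{itemize}

A real algebraic set can have patches of several dimensions, and their Zariski closures
need not be components of the corresponding complex variety. The next lemma counts
these closures. It uses the deformation familiar from the critical point method
\cite{BPR}.

\begin{lemma}\label{patches}
Let $V\subseteq\R^p$ be the zero set of a nonnegative polynomial $Q$ of degree at most
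$\Delta$, where $\Delta\ge2$. The patches of $V$ have at most $(2\Delta+2)^p$ distinct Zariski
closures.
\end{lemma}

\begin{proof}
Let $N$ be a patch of dimension $e$. Shrinking $N$ does not change its Zariski closure. So
we may split the coordinates as $w=(u,v)\in\R^e\times\R^{p-e}$ in such a way that $N$ is a
graph $v=g(u)$. Put
\[
Q_\varepsilon=Q+\varepsilon\sum_iv_i^{\Delta+1},\qquad
\Gamma^\circ=\Big\{(u,v,\varepsilon)\in\C^{p+1}:\ \varepsilon\ne0,\
\frac{\partial Q_\varepsilon}{\partial v_i}=0\text{ for all }i\Big\},
\]
and let $\Gamma$ be the Zariski closure of $\Gamma^\circ$.

For fixed $u$ and $\varepsilon\ne0$, the equations express each $v_i^\Delta$ through
monomials of smaller total degree, so they have finitely many solutions. Hence
$\dim\Gamma\le e+1$. Moreover, $\Gamma$ is a union of components of the zero set of $p-e$
polynomials of degree at most $\Delta+1$, and none of these components lies in
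$\{\varepsilon=0\}$. By (A1), $\Gamma\cap\{\varepsilon=0\}$ has dimension at most $e$ and at most
$(\Delta+1)^p$ components.

Since $N$ is open in $V$, the point $g(u)$ is an isolated zero of $Q(u,\cdot)$. So
$Q(u,\cdot)$ is positive on the boundary of every small closed ball centered at $g(u)$. For
small $\varepsilon>0$, the minimum of $Q_\varepsilon(u,\cdot)$ on such a ball is attained in its
interior, at a critical point. Therefore $(u,g(u),0)$ is a limit of points of
$\Gamma^\circ$, and $N\times\{0\}\subseteq\Gamma$. By (A2), the Zariski closure of $N\times\{0\}$
is a component of $\Gamma\cap\{\varepsilon=0\}$. Finally, $\Gamma$ depends only on the splitting
of the coordinates, and there are $2^p$ splittings.
\end{proof}

\begin{lemma}\label{test}
Let $\cH$ have format $(p,d,s,D)$, with $X=\R^d$, $W=\R^p$ and no continuum of thresholds.
Let $V\subseteq\R^p$ be semialgebraic, and let $Y$ be the Zariski closure of a patch of $V$.
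There is a set $T_Y\subseteq\R^d$ of size $(sD)^{O(d)}$ with the following property. For every
$x\in\R^d$ there is $x'\in T_Y$ such that $h(x,\cdot)$ and $h(x',\cdot)$ agree on a dense open
subset of every patch of $V$ with Zariski closure $Y$.
\end{lemma}

\begin{proof}
For each $j$, the polynomials $P_j(\cdot,w)$, $w\in Y\cap\R^p$, span a space of finite
dimension. Let $R_j$ be the sum of the squares of a basis of this space. It has degree at
most $2D$, whatever the degree of $Y$. If $N$ is a patch with Zariski closure $Y$, then
$R_j(x)=0$ exactly when $P_j(x,\cdot)$ vanishes on $N$.

Let $T_Y$ contain one point from each connected component of each sign condition on
$R_1,\dots,R_s$. By (A3) it has the stated size. Given $x$, let $A$ be its component and $x'$
the point chosen in $A$.

Fix a patch $N$ with Zariski closure $Y$. For $z\in A$ put
\[
G(z)=\{w\in N:\ P_j(z,w)\ne0\text{ for all $j$ with }R_j(z)\ne0\}.
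\]
By (A2), $G(z)$ is open and dense in $N$. All the signs of the $P_j(z,\cdot)$ are locally
constant on it, so $G(z)\subseteq N_z^0\cup N_z^1$.

By Lemma \ref{moving} and (F1), the open set $N\setminus\cl\Sigma(N)$ is dense in $N$. Let
$\Omega$ be one of its connected components. By Lemma \ref{chambers}, $h(z,\cdot)$ takes a
single value $f(z)$ on $G(z)\cap\Omega$. Take $w\in G(z)\cap\Omega$. For $z'\in A$ close to $z$,
each $P_j(z',w)$ has the same sign as $P_j(z,w)$: the nonzero values by continuity, and the
others because $R_j$ vanishes on all of $A$. Hence $w\in G(z')$ and $f(z')=f(z)$.

As $A$ is connected, $f(x)=f(x')$. This holds for every $\Omega$, so $h(x,\cdot)$ and
$h(x',\cdot)$ agree on $(G(x)\cap G(x'))\setminus\cl\Sigma(N)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}(i)]
Extend $h$ by zero to $\R^d\times\R^p$. This preserves the format, and adds only inputs on
which all hypotheses vanish and possibly one hypothesis. The Littlestone dimension
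grows by at most one, because one of the two subtrees at the root of a shattered tree is
shattered without the new hypothesis. We may thus assume that $X=\R^d$, $W=\R^p$ and
$\Ldim(\cH)<\infty$. By Theorem \ref{main} there is no continuum of thresholds.

We apply Lemma \ref{count} with $r=p$ and
\[
\cV_i=\{Z\cap\R^p:\ Z\subseteq\C^p\text{ irreducible},\ \dim Z=i,\ \deg Z\le D^{p-i}\}.
\]
Let $V=Z\cap\R^p\in\cV_i$. If $i=0$, then $E_x(V)$ is empty. In general, a point of $E_x(V)$
is a zero of some $P_j(x,\cdot)$ which does not vanish identically on $Z$, since otherwise all
the signs would be constant on a neighborhood of the point in $V$. By (A1), condition (1)
holds with $K=sD^p$.

For condition (2), take equations of $Z$ as in (A1) and add their squared moduli. This
writes $V$ as the zero set of a nonnegative real polynomial of degree at most
$\Delta=2D^p$. Let $w_1,\dots,w_m\in V$ be pairwise separated, and let $x_{ab}=x_{ba}$
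separate $w_a$ from $w_b$. By (F2), for each $a$ there is a patch $N_a$ of $V$ on which
\[
h(x_{ab},\cdot)=h(x_{ab},w_a)\qquad\text{for all }b\ne a .
\]

Consider the indices $a$ for which $N_a$ has a given Zariski closure $Y$. For two such
indices, let $x'_{ab}\in T_Y$ be the test input which Lemma \ref{test} assigns to $x_{ab}$.
A finite intersection of dense open sets is nonempty, so there is $w'_a\in N_a$ with
$h(x'_{ab},w'_a)=h(x_{ab},w_a)$ for all these $b$. The points $w'_a$ give pairwise different
labelings of $T_Y$. They therefore satisfy pairwise different sign conditions on the
$s|T_Y|$ polynomials $P_j(x',\cdot)$, $x'\in T_Y$. By (A3) their number is
$(s|T_Y|D)^{O(p)}=(sD)^{O(pd)}$.

By Lemma \ref{patches} there are at most $(4D^p+2)^p$ choices of $Y$. So condition (2)
holds with
\[
\log M=O\big(p(p+d)\log(sD)\big).
\]
By Lemma \ref{count}, a shattered tree of depth $n\ge1$ satisfies
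$n\le(p+1)\log_2(2KM)+p\log_2n$. Hence $n=O(p\log(2pKM))=O(p^2(p+d)\log(sD))$.
\end{proof}

The lower bound makes each drop in dimension open a new search, in a smaller window,
for half of the parameters.

\begin{proof}[Proof of Theorem \ref{gap}(ii)]
Let $q=\lfloor p/2\rfloor$, $m=d-q-3$ and $T=2q+3$. Let $B$ be the largest power of two with
$2B\le D$.

We first choose a polynomial $F(\alpha,u)$ on $\R^{q+1}\times\R^q$, of degree at most $T-1$
in each of $\alpha$ and $u$, with this property:
\begin{equation}\label{generic}
\begin{gathered}
\text{there are no distinct }\alpha_1,\dots,\alpha_T\text{ and distinct }u_1,\dots,u_T\\
\text{such that }F(\alpha_k,u_l)=F(\alpha_1,u_l)\text{ for all }k,l.
\end{gathered}
\end{equation}
For fixed distinct points, interpolation shows that the $T^2$ values $F(\alpha_k,u_l)$ can be
prescribed freely. The displayed equations thus impose $T(T-1)=T(2q+2)$ independent linear
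conditions on $F$. The points have only $T(2q+1)$ coordinates. So the polynomials violating
\eqref{generic} form a semialgebraic set of positive codimension, and a suitable $F$ exists.

The parameters are $(u,v)\in\R^q\times\R^q$, with one unused coordinate if $p$ is odd. The
inputs are $x=(\alpha,i,j,\theta)\in\R^d$, where $\alpha=(c,\lambda)\in\R^q\times\R$,
$i,j\in\R$ and $\theta\in\R^m$. Set $h=1$ exactly when
\[
\begin{cases}
i,j\in\{1,\dots,q\}\text{ and }\theta\in\{0,\dots,B-1\}^m,\\
v_i=F(\alpha,u),\\
u_j-c_j\ge\lambda\sum_{l=1}^m\theta_lB^{-l}.
\end{cases}
\]
The first line says that one sum of squares, of degree $\max(2q,2B)$, vanishes. In the other
two, $v_i$ and $u_j-c_j$ are polynomials of degree $q$, by Lagrange interpolation in $i$ and
$j$. Also $\deg F\le4q+4\le D$. So the class has format $(p,d,3,D)$.

We build a shattered tree in $q$ stages. At the start of stage $i$, the word read so far
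determines a cube $c+[0,\lambda)^q$, initially $[0,1)^q$. Put $\alpha^{(i)}=(c,\lambda)$. For each
$j=1,\dots,q$, use the inputs $(\alpha^{(i)},i,j,\theta)$ to carry out a binary search among
$B^m$ equal parts of the $j$-th side. This takes $qm\log_2B$ levels in all, and leaves a cube
of side $\lambda B^{-m}$ for the next stage. A complete word is realized by any $u$ in its final
cube, together with $v_i=F(\alpha^{(i)},u)$ for all $i$. Since $q\ge p/3$, $m\ge d/4$ and
$B\ge\sqrt D$,
\[
\Ldim(\cH)\ge q^2m\log_2B\ge\tfrac1{72}\,p^2d\log_2D .
\]

To see that the dimension is finite, suppose by Theorem \ref{main} that $(\xi,\omega)$ is a
continuum of thresholds. Shrink $I$ so that both maps are continuous. Every $\xi(a)$ receives
the label $1$ from some parameter, so its coordinates $i,j,\theta$ take finitely many values
and are constant. The map $\xi$ is injective, hence so is its component $\alpha(a)$. Write
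$u(b)$ and $v(b)$ for the components of $\omega(b)$. Then
\[
v_i(b)=F(\alpha(a),u(b))\qquad\text{for all }a<b .
\]

Fix $a_0\in I$. Applying \eqref{generic} to $T$ values of $a$ below $a_0$, we find that $u(b)$
takes fewer than $T$ values for $b>a_0$. By continuity it is constant there, and then so is
$v_i(b)=F(\alpha(a_0),u(b))$. But $h(\xi(a),\omega(b))$ depends on $b$ only through $u(b)$ and
$v_i(b)$, and for $a>a_0$ it must change at $b=a$. This is a contradiction.
\end{proof}

\section{Computational complexity}

Let a class be given by a quantifier-free formula with integer coefficients. The statement
$\Ldim(\cH)\ge n$ is an existential sentence in at most $2^n(p+d)$ variables. Sentences over
the reals with a bounded number of quantifier blocks can be decided in polynomial space
\cite{R92}. By Theorem \ref{gap}(i), the exact mistake bound can therefore be computed in
exponential space. Learnability alone can be decided in much less.

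\begin{theorem}
Fix $D\ge4$. For classes given by polynomials of degree at most $D$, finiteness of the
Littlestone dimension is decidable in polynomial space. The problem is at least as hard as
deciding that a polynomial of degree four has no real zero.
\end{theorem}

\begin{proof}
We claim that $\Ldim(\cH)$ is finite if and only if, for every polynomial $Q$ of degree at most
$2D$, the wall set of $V=W\cap\{Q=0\}$ has empty interior in $V$. The condition is necessary
by Theorem \ref{main} and Lemma \ref{moving}.

For the converse, let $r=\binom{p+D}{D}$ be the dimension of the space of polynomials in $w$ of
degree at most $D$. Let $\cV_i$ consist of the common zero sets in $W$ of the subspaces $L$ of
codimension $i$. Each of them has the form $W\cap\{Q=0\}$, and the one in $\cV_0$ is empty. If
$V$ corresponds to $L$, every point of $E_x(V)$ is a zero of some $P_j(x,\cdot)\notin L$. So
condition (1) of Lemma \ref{count} holds with $K=s$. Condition (2) follows from
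Lemma \ref{chambers}, as the sets $V\setminus\Sigma(V)$ belong to one definable family. This
proves the claim.

For fixed $D$, the polynomial $Q$ has polynomially many coefficients. The condition of the
claim is thus a sentence of polynomial length with a bounded number of quantifier blocks, and
\cite{R92} applies.

Finally, given a polynomial $f(z)$ of degree four, let $h(x,(b,z))=1$ when $f(z)=0$ and $x<b$.
The Littlestone dimension is finite exactly when $f$ has no real zero.
\end{proof}

\section{Discussions and conclusions}

Together with the characterizations recalled in Section 2, the results give the following
alternative.

\begin{corollary}
Let $\cH$ have format $(p,d,s,D)$ and at least three members. Exactly one of the following
holds.
\begin{itemize}
\item[(1)] $\cH$ is online learnable with $O(p^2(p+d)\log(sD))$ mistakes. It is privately PAC
learnable with a sample size polynomial in $p$, $d$ and $\log(sD)$, and its optimal universal
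rate is $e^{-n}$.
\item[(2)] $\cH$ contains a continuum of thresholds. It is neither online nor privately
learnable, and its optimal universal rate is $1/n$.
\end{itemize}
If the coefficients are rational, an algorithm tells which case holds, and ZFC proves the
answer.
\end{corollary}

\begin{proof}
The class is Borel and has finite VC dimension, so the alternative follows from Theorems
\ref{main} and \ref{gap}. The algorithm is that of Corollary \ref{decide}. Condition (d) is a
sentence of the complete theory of real closed fields, so ZFC either proves it or refutes it.
\end{proof}

For instance, take a feedforward network with $U$ ReLU or threshold units, $p$ weights and $d$
inputs, whose output is the sign of its last unit. Once the state of each unit is fixed, every
pre-activation is a polynomial of degree at most $U+1$. So $s\le U2^U$ and $\log(sD)=O(U)$. If
inputs and weights are constrained by $s'$ polynomials of degree at most $D'$, the optimal
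mistake bound is either infinite or $O\big(p^2(p+d)(U+\log(s'D'))\big)$.

The positive answer obtained in \cite{G20} for finite supports thus has a counterpart on
continuous domains, for the notions of learnability which are not automatic there. Several
points are left open. The lower bound of Theorem \ref{gap} needs $d\ge p$ and $D\ge2p+4$, and
the best order outside this range is not determined. For exponential activations we obtain a
bound in each definable family, but not one polynomial in the size of the network. Finally,
Lemma \ref{chambers} uses that every parameter gives every input one of two labels, so the
argument does not cover classes with a margin or real-valued prediction.

\end{document}
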